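# DF3R: Dimension-Free Robust Reduced-Rank Regression for Distributed Data, with a Matching Communication Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study rank-$r$ regression with $p$ covariates and $q$ responses when $N$ observations are spread over many machines and an adversary alters a fraction $\varepsilon$ of the response vectors. The contamination term in the best existing distributed guarantee is $\varepsilon(q+\log N)$. We propose **D**istributed **F**iltered **R**educed-**R**ank **R**egression (DF3R), which lowers this term to $\varepsilon\sqrt{L(r+L)}$ in Frobenius norm and to $\varepsilon L$ in operator norm, where $L=\log(e/\varepsilon)$. Up to logarithmic factors, each machine exchanges $r(p+q)$ bits, and the data may be partitioned arbitrarily. We also prove an unconditional lower bound for interactive protocols. Over a polynomial range of communication budgets, it shows that the term $\varepsilon L$, including the logarithm, cannot be improved.

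## 1 Introduction

Regression problems with many responses arise in genomics, finance and sensor networks. The observations are often held at separate sites, and some of them are unreliable. Following She & Chen (2017), we describe the unreliable observations by mean shifts:

$$y_i=B^{*\top}x_i+\sqrt N c_i^*+e_i,\qquad i=1,\dots,N.\tag{1}$$

In matrix form, $Y=XB^*+\sqrt NC^*+E$. The matrix $B^*\in\mathbb R^{p\times q}$ has rank at most $r\le\min(p,q)$. The nonzero rows of $C^*$ form a set $\mathcal O$ of size at most $\varepsilon N$. Their positions and values may be chosen after inspecting the clean data.

Hu, Gu & Deng (2026) recently proposed the distributed estimator D4R for this model. Suppose each of $m$ machines holds $n\gtrsim p+\log n$ observations, $N\gtrsim r(p+q)$, and $\varepsilon\lesssim1/\log N$. At noise level $\sigma$ and confidence parameter $\delta$, their main theorem gives

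$$\|\hat B-B^*\|_F\lesssim\sigma\Big(\sqrt{\frac{r(p+q+\log(2/\delta))}{N}}+\varepsilon(q+\log N)\Big),\tag{2}$$

with messages of $pq$ numbers. The second term grows linearly with the number of responses. For pooled Gaussian data and unlimited computation, it can be replaced by $\varepsilon$ (Gao, 2020). We ask how much of this gap is forced by limited communication.

Our **contributions** are the following. 1) We give a near-linear-time protocol that replaces $q+\log N$ in (2) by $\sqrt{L(r+L)}$. This factor is never of larger order and depends on neither $q$ nor $N$. 2) The protocol sends messages of $O((r+\log N)(p+q))$ numbers and tolerates a small constant $\varepsilon$. It allows arbitrary local sample sizes and non-identical distributions, two extensions left open by Hu et al. It takes polylogarithmically many rounds, and a constant-round version loses a factor $N^\gamma$ in the contamination term, for any fixed $\gamma>0$. 3) We prove that error of order $\sigma\varepsilon L$ is unavoidable under a communication constraint, whatever the number of rounds and the computing power. In the regime of this lower bound, we thereby determine the minimax rate up to constants in operator norm for every rank, and in Frobenius norm for $r\le\log N$.

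**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\sigma_j(A)$ for the $j$-th singular value. Put $\|A\|_{(s)}=(\sum_{j\le s}\sigma_j(A)^2)^{1/2}$. This norm is unitarily invariant and satisfies $\|AA'\|_{(s)}\le\|A\|_{(s)}\|A'\|$. The rows of $A$ indexed by $\mathcal S$ form $A_{\mathcal S}$, and $\hat\Sigma=X^\top X/N$. Unless stated otherwise, constants $c,C$ and those hidden in $\lesssim$ and $O(\cdot)$ depend only on $K,C_L,C_U$ in Assumption 1.

## 2 Related Work

**Robust Low-rank Regression.** She & Chen (2017) introduced the mean-shift approach to reduced-rank regression. Gao (2020) attained the rate $\sigma(\sqrt{r(p+q)/N}+\varepsilon)$ under Huber contamination by maximizing a depth function. That estimator uses pooled data and has no known efficient algorithm. For a scalar response, convex methods attain a contamination term $\varepsilon L$ or $\varepsilon$ (Thompson, 2020; Chinot, 2020). Diakonikolas et al. (2026) obtain a smaller term when the positions of the outliers are random.

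**Spectral Filtering.** Removing outliers through second moments goes back to Diakonikolas et al. (2016). Our filter builds on the sketched scores of Dong et al. (2019), a trace inequality used by Jambulapati et al. (2020), and especially the matrix-power potential of Diakonikolas et al. (2022). Applying such a filter to regression gradients means working in dimension $pq$. We filter the $q$-dimensional residuals instead, with unknown noise variances, and need only $N\gtrsim p+q$.

**Robust Distributed Learning.** D4R and the scalar-response method of Liu et al. (2026) combine local thresholding with the surrogate likelihood of Jordan et al. (2019). Chen et al. (2022) treat heavy-tailed noise. Byzantine-robust methods (Yin et al., 2018; Su & Xu, 2019) assume that most machines are clean. Here every machine may hold outliers.

**Communication Lower Bounds.** Our hard instance is a bivariate version of the moment matching that Diakonikolas et al. (2017) used for statistical query bounds. The reduction to one machine follows the cut-and-paste method (Jayram, 2009; Braverman et al., 2016). The closest communication bounds are those of Dagan & Shamir (2018) for weak hidden correlations and of Dudeja & Hsu (2024) for tensor PCA and non-Gaussian components. Like Dagan and Shamir, we use likelihood ratios uniformly close to one. Our Lemma C.4 needs only their pairwise correlations.

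## 3 DF3R Framework

Machine $k\in[m]$ holds $n_k\ge1$ observations. In one round, the central machine broadcasts a message and every machine replies.

A clean residual has length about $\sigma\sqrt q$, so a test on row lengths misses shifts of comparable size. To bias the estimate substantially, however, many shifts must share a direction. They then create a large eigenvalue in the pooled second moment of the residuals. DF3R looks for such eigenvalues using only distributed matrix products.

Define

$$L=\log(e/\varepsilon),\qquad\eta=\varepsilon L,\qquad\zeta=\sqrt{(p+q+\log(2/\delta))/N}.$$

Choose an integer $1\le h\le\lceil\log N\rceil$, and put $\rho=N^{1/h}$ and $J=\lceil(2h+1)\log(2h+1)\rceil$. The default is $h=\lceil\log N\rceil$, for which $\rho\le e$. Each occurrence of $\Omega$ below is a fresh $q\times\ell$ matrix of random signs, independent of the contaminated data.

One iteration starts from a matrix $B$ of rank at most $r$ and a radius $R\ge\|B-B^*\|$. The residuals $z_i=y_i-B^\top x_i$ form the matrix $Z$. For large constants $C_1\ll C_2$, set

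$$\theta=C_1(\sigma^2+R^2)L,\quad\Gamma=C_1(\sigma^2+R^2)N(\zeta^2+\varepsilon),\quad\lambda=C_2\big(\sigma^2(\zeta+\eta)+R^2\big).\tag{3}$$

**Filtering.** Start from the weights $w_i=\mathbf 1(\|z_i\|^2\le\theta+\Gamma)$. The center collects the diagonal matrix $\hat D$ with entries $\hat D_{jj}=N^{-1}\sum_i\min(z_{ij}^2,\theta)$. Write

$$S(w)=\frac1N\sum_iw_iz_iz_i^\top,\qquad A(w)=S(w)-\hat D+\lambda I.$$

A filtering step computes $U=A(w)^h\Omega$ in $h$ rounds. The machines then evaluate

$$\tau_i=\frac{\|U^\top z_i\|^2}{\|U\|_F^2},\qquad u_i=(\tau_i-\theta)_+,\qquad g(\nu)=\sum_iw_iu_ie^{-\nu u_i}.\tag{4}$$

One more round gives the center the values of $g$ on the grid $\{2^j/(J\Gamma):0\le j\le\lceil\log_2(JN)\rceil\}$. It selects the smallest grid point with $g(\nu)\le4\Gamma$, which exists because $g(\nu)\le N/\nu$. Each weight is replaced by $w_ie^{-\nu u_i}$. The filter performs $J$ such steps.

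**Low-rank update.** With the final weights, let

$$G=N^{-1}X^\top\operatorname{diag}(w)Z,\qquad\tilde B=B+HG,\tag{5}$$

where $H$ approximates $\hat\Sigma^{-1}$. The default choice is

$$H=\frac1{2C_U}\sum_{0\le j<\lceil13C_U/C_L\rceil}\Big(I-\frac{\hat\Sigma}{2C_U}\Big)^j.\tag{6}$$

The matrix $\tilde B$ is never formed. Multiplying it or its transpose by $\ell$ vectors takes $O(1)$ rounds. Following Halko et al. (2011), the center computes

$$Q=(\tilde B\tilde B^\top)^{\lceil\log(3q)\rceil}\tilde B\Omega\quad\text{and}\quad\tilde B^\top Q.\tag{7}$$

These determine $P\tilde B$, where $P$ projects onto the column space of $Q$. The next iterate $B^+$ is a rank-$r$ truncated SVD of $P\tilde B$, and it is broadcast in factored form.

For $\ell\gtrsim r+\log N$, every message has $O(\ell(p+q))$ entries. A round costs machine $k$ only $O(n_k\ell(p+q))$ operations. Appendix A summarizes the procedure.

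## 4 Theoretical Analysis

The upper bounds rest on two assumptions.

**Assumption 1.** *The pairs $(x_i,e_i)$ are independent and centered, with $\mathbb E\,x_ie_i^\top=0$. For all unit vectors $u,v$, we have $\|u^\top x_i\|_{\psi_2}\le K$ and $\|v^\top e_i\|_{\psi_2}\le\sigma$. The eigenvalues of $\Sigma=N^{-1}\sum_i\mathbb E\,x_ix_i^\top$ lie in $[C_L,C_U]$ with $C_L>0$. The matrix $D=N^{-1}\sum_i\mathbb E\,e_ie_i^\top$ is diagonal.*

**Assumption 2.** *We are given $\varepsilon\in[1/N,1]$ and $R_0$ with $|\mathcal O|\le\varepsilon N$ and $\|B^*\|\le R_0$. Moreover, $\rho^2(\zeta+\eta)\le c_0$ for a sufficiently small constant $c_0$.*

Neither $\Sigma$ nor $D$ is known. For the default $h$, the inequality in Assumption 2 asks only that $N\gtrsim p+q+\log(2/\delta)$ and that $\varepsilon$ be below a constant. The assumptions behind (2) imply Assumption 1, after multiplying $\sigma$ by a constant. They also imply this inequality when $\log(2/\delta)\le cN$. The tuning of D4R uses the outlier count of each machine, whereas ours uses a bound on the total.

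We first analyze one iteration. Let $\mathcal G$ be the event of Lemma C.1, which concerns only $(X,E)$ and has probability at least $1-\delta/2$.

**Proposition 3.** *Let Assumptions 1 and 2 hold and fix data in $\mathcal G$. Suppose that $\|B-B^*\|\le R$, $\|H\|\le2/C_L$, $\|I-H\hat\Sigma\|\le\chi$ and $\ell\ge Cr$. With probability at least $1-CJNe^{-c\ell}$, for both $s=1$ and $s=r$,*

$$\|B^+-B^*\|_{(s)}\le6\chi\|B-B^*\|_{(s)}+C\sqrt s\,\sigma\zeta+C\sqrt{\rho\lambda(s\zeta^2+s\varepsilon+\eta)}.\tag{8}$$

On $\mathcal G$ the spectrum of $\hat\Sigma$ lies in $[C_L/2,2C_U]$, so (6) meets these conditions with $\chi=1/24$. For a large constant $C_3$, we use the schedule

$$\begin{gathered}\kappa=6\chi+C_3\sqrt{\rho(\zeta^2+\eta)},\qquad R_{t+1}=\kappa R_t+C_3\sigma(\zeta+\rho\eta),\\ T=2\Big\lceil\frac{\log(N(1+R_0/\sigma))}{\log(1/\kappa)}\Big\rceil,\qquad\ell=\lceil C_3(r+\log(NT/\delta))\rceil.\end{gathered}\tag{9}$$

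**Theorem 4.** *Let Assumptions 1 and 2 hold with the default $h$. For every partition of the data, with probability at least $1-\delta$,*

$$\|B^{(T)}-B^*\|_F\lesssim\sigma\Big(\sqrt{\frac{r(p+q+\log(2/\delta))}N}+\varepsilon\sqrt{L(r+L)}\Big),\tag{10}$$

$$\|B^{(T)}-B^*\|\lesssim\sigma\Big(\sqrt{\frac{p+q+\log(2/\delta)}N}+\varepsilon L\Big).\tag{11}$$

*If $R_0/\sigma\le N^{O(1)}$, the protocol takes $O(\log^3N\log\log N)$ rounds, with messages of $O((r+\log(N/\delta))(p+q))$ numbers. For any other $h$ satisfying Assumption 2, both bounds hold with their second terms multiplied by $\rho$.*

Since $\sqrt{L(r+L)}\le r+L\le q+\log(eN)$, the bound (10) implies (2). For example, take $p=q$ and bounded $r$. Then (2) retains the uncontaminated rate for about $\sqrt{N/q}$ outliers, while (10) retains it for $\sqrt{Nq}/\log N$ outliers.

D4R needs only constantly many rounds under polynomial growth conditions. With a similar condition on $q$, most of our improvement survives in constantly many rounds.

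**Corollary 5.** *Let Assumption 1 hold with $\mathbb E\,x_ix_i^\top=\Sigma$ for all $i$, and let $\varepsilon,R_0$ be valid bounds as in Assumption 2. Fix $\alpha_1,\gamma>0$ and $\alpha_2\in(0,1)$. Suppose that $N$ is large and*

$$R_0/\sigma\le N^{\alpha_1},\qquad\max\{(p+\log(2/\delta))N/n_1,\ q,\ \varepsilon N\}\le N^{\alpha_2}.$$

*Then a version of DF3R with messages of $O((p+\log(N/\delta))q)$ numbers satisfies (10) and (11), with their second terms multiplied by $N^\gamma$, with probability at least $1-2\delta$. Its number of rounds is bounded in terms of $\alpha_1,\alpha_2,\gamma$.*

We next turn to optimality. A *$b$-bit protocol* is any randomized interactive procedure in which the machines write at most $b$ bits in total on a shared board. Its output may depend on the board and on the data of the central machine.

**Theorem 6.** *Fix $\alpha\in(0,1)$ and let $N$ be sufficiently large. Let $x_i\sim\mathcal N(0,I_p)$ and $e_i\sim\mathcal N(0,\sigma^2I_q)$ all be independent. Suppose that*

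$$\min(p,q)\ge N^\alpha,\qquad\max\{n_1,\dots,n_m,b\}\le\varepsilon^{-2}N^{-\alpha}.\tag{12}$$

*For every $b$-bit protocol, there are a matrix $B^*$ of rank at most one with $\|B^*\|\le\sigma$, and an adversary altering at most $\varepsilon N$ responses, such that*

$$\Pr\big(\|\hat B-B^*\|\ge c_\alpha\,\sigma\varepsilon\log N\big)\ge1/3.$$

**Corollary 7.** *In the setting of Theorem 6, let Assumption 2 hold with the default $h$, $\delta=1/4$ and $R_0=\sigma N$. Suppose also that $b\ge mr(p+q)\log^7N$. Up to constants depending on $\alpha$, the smallest error that a $b$-bit protocol can guarantee with probability $3/4$ is*

$$\sigma\big(\sqrt{(p+q)/N}+\varepsilon L\big)\quad\text{in operator norm, for every }r,$$

$$\sigma\big(\sqrt{r(p+q)/N}+\varepsilon L\big)\quad\text{in Frobenius norm, for }r\le\log N.$$

For instance, take $p=q=N^{0.01}$, $\varepsilon=N^{-0.48}$, and $m=N^{0.1}$ machines of equal size. DF3R reaches operator-norm error $O(\sigma\varepsilon L)$ with fewer than $N^{0.13}$ bits. No protocol with $N^{0.95}$ bits improves this order. In particular, none attains the order $\sigma\varepsilon$ that Gao (2020) obtains for pooled data.

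## 5 Conclusion

The dependence on $q$ in the contamination term of (2) can be removed, with smaller messages and weaker assumptions. A factor $\log(1/\varepsilon)$ remains, and in the regime (12) limited communication makes it necessary.

Several questions are open. For $r\gg L$, our Frobenius contamination terms differ by a factor $\sqrt{r/L}$ between the upper and lower bounds. Theorem 6 requires polynomially small $\varepsilon$, and its adversary selects rows after seeing the data. Theorem 4 uses more rounds than D4R, and we do not know how many are necessary. Our study is theoretical, and we have not evaluated the method numerically.

## A Distributed Algorithm for DF3R

**Algorithm 1.** Set $B^{(0)}=0$. For $t=0,\dots,T-1$:

1. The center broadcasts the factors of $B^{(t)}$ and the parameters (3) for $R=R_t$.
2. Each machine computes its residuals and initial weights, and returns its contribution to $\hat D$.
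3. The machines perform $J$ filtering steps (4).
4. The center obtains the products (7) and sets $B^{(t+1)}=B^+$.

The output is $B^{(T)}$. One iteration takes $O(Jh+\log(3q))$ rounds.

## B Proofs of Main Results

In B.1–B.3 we work on $\mathcal G$. The constants are chosen in the order $C_1,C_2,C_3,c_0$. Write $\Delta=B^*-B$ and $Z^\circ=X\Delta+E$. The rows $z_i^\circ$ of $Z^\circ$ agree with $z_i$ outside $\mathcal O$. Split the weights as $w=w^\circ+w^{\rm out}$, where $w_i^{\rm out}=w_i\mathbf 1(i\in\mathcal O)$.

### B.1 Step 1: Filtering across machines

We show that, with probability at least $1-4JNe^{-c\ell}$, the final weights satisfy

$$\sum_i(1-w_i^\circ)\le3\varepsilon N,\qquad\|S(w^{\rm out})\|\le5\rho\lambda.\tag{B.1}$$

*Scores of clean residuals.* We have $j\log(eN/j)\le jL+\varepsilon N$ for every $j$. Lemma C.1 therefore gives $\|Z^\circ_{\mathcal S}\|^2\le\theta|\mathcal S|+\Gamma$ for every set $\mathcal S$. Consequently, for every $W\succeq0$ of trace one,

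$$\sum_{i=1}^N(z_i^{\circ\top}Wz_i^\circ-\theta)_+\le\Gamma,\tag{B.2}$$

as one sees by letting $\mathcal S$ index the positive terms. This holds simultaneously for all $W$ and all $\|\Delta\|\le R$, so both may depend on the data. Taking $|\mathcal S|=1$ shows that every clean row starts with weight one.

Put $\omega=\varepsilon\theta+\Gamma/N\lesssim(\sigma^2+R^2)(\zeta^2+\eta)$. For weights $a\in[0,1]^N$ with $\sum_ia_i\le3\varepsilon N$, applying (B.2) to rank-one $W$ gives

$$\|\operatorname{diag}(a)^{1/2}Z^\circ\|^2\le3N\omega.\tag{B.3}$$

*Little clean weight is lost.* Apply (B.2) with $W=UU^\top/\|U\|_F^2$. The clean weight removed in one step is at most $\nu\sum_{i\notin\mathcal O}u_i\le\nu\Gamma$. If $\nu$ is the first grid point, this bound equals $1/J$. Otherwise $g(\nu/2)>4\Gamma$. Since $g$ is nonincreasing, the total weight removed is then

$$\int_0^\nu g\ge\frac\nu2\,g(\nu/2)>2\nu\Gamma.$$

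In that case the contaminated rows lose at least as much weight as the clean rows. Over all $J$ steps, the clean rows therefore lose at most $\varepsilon N+1\le2\varepsilon N$. This proves the first part of (B.1) at every step.

*Centering.* Let $S^\circ=Z^{\circ\top}Z^\circ/N$. Lemma C.1 gives

$$\|S^\circ-D\|\lesssim\sigma^2\zeta+\sigma\zeta R+R^2\lesssim\sigma^2\zeta+R^2.$$

Since $D$ is diagonal, the same bound holds for $\|\operatorname{diag}(S^\circ)-D\|$. Truncation changes each diagonal entry of $S^\circ$ by at most $\Gamma/N$, by (B.2). Contamination changes each truncated average by at most $\varepsilon\theta$. Hence $\|\hat D-\operatorname{diag}(S^\circ)\|\le\omega$. Finally, $\|S^\circ-S(w^\circ)\|\le3\omega$ by (B.3).

For large $C_2$ we conclude that $5\omega\le\lambda$ and, at every step,

$$\tfrac12\lambda I\preceq A(w^\circ)\preceq2\lambda I,\qquad A(w)=A(w^\circ)+S(w^{\rm out})\succeq S(w^{\rm out}).\tag{B.4}$$

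In particular $U\ne0$, so the scores are well defined.

*Decrease of the potential.* Let $A$ and $A'$ be the matrices before and after a step, and let $w'$ be the new weights. Then $0\preceq A'\preceq A$.

For a fixed vector $v$, Bernstein's inequality gives $\frac\ell2\|v\|^2\le\|\Omega^\top v\|^2\le\frac{3\ell}2\|v\|^2$ except with probability $2e^{-c\ell}$. Apply this to the $N$ vectors $A^hz_i$ and to the $q\le N$ rows of $A^h$. We obtain $z_i^\top A^{2h}z_i\le3\tau_i\operatorname{tr}A^{2h}$ for all $i$. The choice of $\nu$ ensures that

$$\sum_{i\in\mathcal O}w_i'\tau_i\le\varepsilon N\theta+g(\nu)\le4N\omega\le N\lambda.$$

Together with (B.4), this yields $\operatorname{tr}(A^{2h}A')\le5\lambda\operatorname{tr}A^{2h}$.

Let $(a_j,v_j)$ be the eigenpairs of $A'$. Jensen's inequality gives $v_j^\top A^{2h}v_j\ge(v_j^\top Av_j)^{2h}\ge a_j^{2h}$. Hence

$$\operatorname{tr}(A')^{2h+1}\le\operatorname{tr}(A^{2h}A')\le5\lambda\operatorname{tr}A^{2h}.\tag{B.5}$$

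Define $\Phi(A)=(5\lambda)^{-1}(q^{-1}\operatorname{tr}A^{2h+1})^{1/(2h+1)}$. By (B.5) and the power-mean inequality,

$$\Phi(A')\le\Phi(A)^{1-1/(2h+1)}.$$

Initially $\|A\|\le\theta+\Gamma+\lambda\le N\omega+\lambda$, so $\Phi\le N$. After $J$ steps, $\Phi\le N^{1/(2h+1)}$. Thus $\|A\|\le5\lambda(qN)^{1/(2h+1)}\le5\rho\lambda$, and (B.4) completes the proof of (B.1).

### B.2 Step 2: Low-rank learning at the center

Decompose the gradient as

$$G-\hat\Sigma\Delta=\frac{X^\top E}N-\frac{X^\top\operatorname{diag}(1-w^\circ)Z^\circ}N+\frac{X^\top\operatorname{diag}(w^{\rm out})Z}N.$$

The quantity $\|\operatorname{diag}(a)^{1/2}X\|_{(s)}^2$ is the sum of the $s$ largest eigenvalues of $X^\top\operatorname{diag}(a)X$, so it is convex in $a$. Its maximum over $\{a\in[0,1]^N:\sum_i a_i\le\lceil3\varepsilon N\rceil\}$ is attained at an indicator vector. By Lemma C.1, this maximum is at most $CN(s\zeta^2+s\varepsilon+\eta)$.

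Split each diagonal weight matrix into two square roots. Use the preceding bound on the factor containing $X$, and (B.3) or (B.1) on the other factor. This gives

$$\|G-\hat\Sigma\Delta\|_{(s)}\lesssim\sqrt s\,\sigma\zeta+\sqrt{\rho\lambda(s\zeta^2+s\varepsilon+\eta)}.$$

Since $\tilde B-B^*=-(I-H\hat\Sigma)\Delta+H(G-\hat\Sigma\Delta)$, Lemma C.2 now proves Proposition 3. ∎

### B.3 Step 3: Iterating the update

*Proof of Theorem 4.* We treat general $h$. By the choice of $\ell$, the failure probabilities in Proposition 3 sum to at most $\delta/2$ over all iterations. For small $c_0$ we have $\kappa\le1/2$.

Take $s=1$ in (8). We have $\sqrt\lambda\lesssim R+\sigma\sqrt{\zeta+\eta}$. Since $\rho(\zeta+\eta)\le1$,

$$\sqrt{\rho(\zeta+\eta)(\zeta^2+\eta)}\le\zeta+\sqrt{\rho\eta\zeta}+\sqrt\rho\,\eta\lesssim\zeta+\rho\eta.$$

For large $C_3$, induction therefore gives $\|B^{(t)}-B^*\|\le R_t$ for all $t$. Also $\kappa^{T/2}R_0\le\sigma/N\le\sigma\zeta$. Hence $R_t\lesssim\sigma(\zeta+\rho\eta)$ for $t\ge T/2$, which proves (11).

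For these $t$, Assumption 2 gives $R_t^2\lesssim\sigma^2(\zeta+\eta)$, so $\lambda\lesssim\sigma^2(\zeta+\eta)$. Put $\xi=\sqrt{\eta(r\varepsilon+\eta)}=\varepsilon\sqrt{L(r+L)}$. Then

$$\sqrt{\rho(\zeta+\eta)(r\zeta^2+r\varepsilon+\eta)}\le\sqrt r\,\zeta+\sqrt{\rho\zeta(r\varepsilon+\eta)}+\sqrt\rho\,\xi.$$

The middle term is at most $\sqrt r\,\zeta+\rho(r\varepsilon+\eta)/\sqrt r\le\sqrt r\,\zeta+2\rho\xi$. Thus (8) with $s=r$ gives

$$\|B^{(t+1)}-B^*\|_{(r)}\le\kappa\|B^{(t)}-B^*\|_{(r)}+C\sigma(\sqrt r\,\zeta+\rho\xi),\qquad t\ge T/2.$$

At $t=T/2$ the error in this norm is $O(\sqrt r\,\sigma)$, and $\kappa^{T/2}\le\zeta$. The final error is therefore $O(\sigma(\sqrt r\,\zeta+\rho\xi))$. The matrix $B^{(T)}-B^*$ has rank at most $2r$, so its Frobenius norm is at most $\sqrt2$ times its $(r)$-norm. This proves (10). The number of rounds is $O(T(Jh+\log(3q)))$. ∎

*Proof of Corollary 5.* As in Jordan et al. (2019) and D4R, take $H=\hat\Sigma_1^{-1}$, the inverse sample covariance of the central machine. The machines send their parts of $G$ in full, and the center truncates the SVD of $\tilde B$ directly. Lemma C.2 then holds with $P=I$.

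Apply the covariance bound of Lemma C.1 to the design on machine 1. With probability at least $1-\delta$, the conditions on $H$ hold with $\chi=CN^{-(1-\alpha_2)/2}$. Choose $h=\lceil\max\{1/\gamma,8/(1-\alpha_2)\}\rceil$. For large $N$, Assumption 2 holds and $\kappa\le N^{-(1-\alpha_2)/4}$. Hence $T,J,h$ are bounded, and the preceding proof applies with $\rho\le N^\gamma$. ∎

### B.4 The communication lower bound

*Proof of Theorem 6.* Take $\sigma=1$. Let $P_0$ be the standard Gaussian law of $(x,y)$, which corresponds to $B^*=0$ without contamination. Set

$$j_0=\lceil16/\alpha\rceil,\quad\tau^2=\tfrac\alpha8\log N,\quad\beta=c\varepsilon\tau^2,\quad\mu=\varepsilon N^{\alpha/4},\quad M=N^4,$$

where $c>0$ is small in terms of $\alpha$. By (12), both $n_k\mu^2$ and $b\mu^2$ are at most $N^{-\alpha/2}$, and $\varepsilon\le N^{-\alpha/2}$.

*The alternatives.* With $\varphi_1,\varphi_2$ from Lemma C.3, define

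$$F(s,t)=\beta\{\varphi_1(s)\varphi_1(t)-\varphi_2(s)\varphi_2(t)\}.$$

For independent standard normal $s,t$ and large $N$, that lemma gives

$$|F|\le C_\alpha\beta e^{\tau^2}\le\mu<1,\qquad\mathbb E[F\mid s]=0,\qquad\mathbb E|F-\beta st|\le C_\alpha\beta/\tau^2.$$

Moreover, the coefficients $\hat F_{ij}$ of $F$ in the orthonormal Hermite basis vanish whenever $i,j\le j_0$.

Let $d=\min(p,q)$. There are unit vectors $v_1,\dots,v_M\in\mathbb R^d$ with $|v_a^\top v_{a'}|\le d^{-1/4}$ for $a\ne a'$. Indeed, normalized random sign vectors fail this condition with probability at most $M^2e^{-\sqrt d/2}<1$. Pad them with zeros to view them in $\mathbb R^p$ or $\mathbb R^q$.

Let $F_a(x,y)=F(v_a^\top x,v_a^\top y)$ and $dP_a=(1+F_a)\,dP_0$. Each $P_a$ is a probability law under which $x$ is standard normal. For $a\ne a'$, the Hermite expansion gives

$$|\mathbb E_0F_aF_{a'}|=\Big|\sum_{i,j}\hat F_{ij}^2(v_a^\top v_{a'})^{i+j}\Big|\le\mu^2d^{-j_0/4}\le\mu^2/M.\tag{B.6}$$

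*The adversary.* The clean model with $B^*=\beta v_av_a^\top$ has density $e^{\beta st-\beta^2s^2/2}$ relative to $P_0$, where $s=v_a^\top x$ and $t=v_a^\top y$. Its squared $L^2(P_0)$ distance from $1+\beta st$ is $\mathbb E(e^{\beta^2s^2}-1-\beta^2s^2)=O(\beta^4)$. Its total variation distance from $P_a$ is therefore at most

$$C\beta^2+C_\alpha\beta/\tau^2\le\varepsilon/50.$$

The two laws have the same $x$-marginal. By maximal coupling of the conditional laws of $y$, the adversary can turn the clean rows into independent draws from $P_a$, changing each response with probability at most $\varepsilon/50$. If this would require more than $\varepsilon N$ changes, it changes nothing. By Markov's inequality, that happens with probability at most $1/50$.

*The transcript.* Let the central machine append one bit stating whether $\|\hat B\|\ge\beta/2$, and call the resulting transcript $\Pi$. Condition on all random coins of the protocol. The inputs that produce a given transcript then form a product set over the machines. Hence the likelihood ratio of $\Pi$ under $P_a$ against $P_0$ is $\prod_kf_{k,a}$, where

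$$f_{k,a}=\mathbb E_0\Big[\prod_{i\text{ on machine }k}(1+F_a(x_i,y_i))\ \Big|\ \Pi\Big].$$

A product over a subset of the machines is the likelihood ratio when only those machines sample from $P_a$. Every such product has mean one. Thus, for fixed $a$, the variables $f_{k,a}-1$ are centered and uncorrelated under $P_0$.

The local datasets $\mathcal D_k$ are independent under $P_0$. Their mutual informations with $\Pi$ therefore satisfy $\sum_kI(\mathcal D_k;\Pi)\le I(\mathcal D_1,\dots,\mathcal D_m;\Pi)\le b+1$. By (B.6) and Lemma C.4,

$$V:=\frac1M\sum_{a,k}\mathbb E_0(f_{k,a}-1)^2\le C\mu^2(b+2)=O(N^{-\alpha/2}).$$

Draw $a$ uniformly, independently of $\Pi$. By Chebyshev's and Markov's inequalities, except with probability $420V$,

$$\Big|\sum_k(f_{k,a}-1)\Big|\le0.05\quad\text{and}\quad\sum_k(f_{k,a}-1)^2\le0.05.$$

Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, on this event $\prod_kf_{k,a}\ge e^{-0.1}\ge0.9$. The total variation distance between the transcript laws equals $\mathbb E_0(1-\prod_kf_{k,a})_+$. Its average over $a$ is thus at most $0.1+420V$, and this persists after averaging over the coins.

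For some $a$, the final bit therefore tests $B^*=0$ against the contaminated model with $B^*=\beta v_av_a^\top$ with error probabilities summing to at least $0.88-420V\ge2/3$. Either kind of error implies $\|\hat B-B^*\|\ge\beta/2$. ∎

*Proof of Corollary 7.* By Theorem 4 and Lemma C.5, DF3R uses $O(m(r+\log N)(p+q)\log^5N\log\log N)$ bits, which is at most $b$ for large $N$. Since $1/N\le\varepsilon\le N^{-\alpha/2}$, we have $L\asymp\log N$. This gives the upper bounds, and Theorem 6 matches their contamination terms.

For the other terms we use the standard Fano bound for uncontaminated Gaussian data (see Ma et al., 2020). It states that every estimator has Frobenius error at least $c\sigma\sqrt{r(p+q)/N}$ with probability at least $1/2$, for some matrix of rank at most $r$ whose Frobenius norm is of that order. The case $r=1$ also gives the operator-norm bound. Indeed, truncating an estimator to rank one at most doubles its operator-norm error, and the two norms are comparable on matrices of rank two. ∎

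## C Technical Lemmas

**Lemma C.1.** *Let Assumption 1 hold with $\zeta\le1$. The following event $\mathcal G$ has probability at least $1-\delta/2$. First,*

$$\|\hat\Sigma-\Sigma\|\le C\zeta,\qquad\|X^\top E/N\|\le C\sigma\zeta,\qquad\|E^\top E/N-D\|\le C\sigma^2\zeta.$$

*Second, for $s\in\{1,r\}$ and every $\mathcal S\subseteq[N]$ of size $j\ge1$,*

$$\|X_{\mathcal S}\|_{(s)}^2\le C\big(sN\zeta^2+sj+j\log\tfrac{eN}j\big),\qquad\|E_{\mathcal S}\|^2\le C\sigma^2\big(N\zeta^2+j\log\tfrac{eN}j\big).$$

*Proof.* For fixed unit vectors, the bilinear form of each of the first three matrices is an average of independent centered sub-exponential variables. Bernstein's inequality and a union bound over $1/4$-nets give the first display (Vershynin, 2018, Sections 2.8 and 4.4).

Next, $\|X_{\mathcal S}\|_{(s)}$ is the supremum of $\langle X_{\mathcal S},W\rangle$ over matrices with $\|W\|_F=1$ and rank at most $s$. These matrices have a $1/4$-net of size at most $36^{s(p+j+1)}$ (Candès & Plan, 2011, Lemma 3.1). A difference of two of them splits into two orthogonal matrices of rank at most $s$. The supremum is therefore at most twice the maximum over the net.

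By independence of the rows, each $\langle X_{\mathcal S},W\rangle$ is $CK$-sub-Gaussian. The claimed bound thus fails for a given $\mathcal S$ with probability at most $(\delta/12)(eN/j)^{-2j}$. Now sum over $\mathcal S$, using $\sum_{j\ge1}\binom Nj(eN/j)^{-2j}\le1$. The same argument with $s=1$ applies to $E$. ∎

**Lemma C.2** (after Halko et al., 2011). *If $\ell\ge Cr$, then with probability at least $1-2e^{-c\ell}$ we have $\|B^+-B^*\|_{(s)}\le6\|\tilde B-B^*\|_{(s)}$ for all $s\le r$.*

*Proof.* Let $j=\lceil\log(3q)\rceil$ and $W=(\tilde B\tilde B^\top)^j\tilde B$. Let $V_1$ contain the leading $\min(2r,q)$ right singular vectors of $\tilde B$. Write $W=WV_1V_1^\top+W_2$, so that $\|W_2\|=\sigma_{2r+1}(\tilde B)^{2j+1}$.

The matrix $\Omega^\top V_1$ has independent isotropic sub-Gaussian rows. Its smallest singular value is at least $\sqrt\ell/2$ with the stated probability (Vershynin, 2018, Theorem 4.6.1). Also $\|\Omega\|\le\sqrt{q\ell}$. Since $(I-P)W\Omega=0$, we have $(I-P)WV_1(V_1^\top\Omega)=-(I-P)W_2\Omega$. Hence

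$$\|(I-P)W\|\le(1+2\sqrt q)\|W_2\|.$$

For every unit vector $v$, Jensen's inequality gives $\|\tilde B^\top v\|^{2j+1}\le\|W^\top v\|$. Apply this on the kernel of $P$, and then use Weyl's inequality:

$$\|(I-P)\tilde B\|\le2\sigma_{2r+1}(\tilde B)\le2\sigma_{r+1}(\tilde B-B^*)\le2\|\tilde B-B^*\|_{(s)}/\sqrt s.$$

It follows that $\|P\tilde B-B^*\|_{(s)}\le3\|\tilde B-B^*\|_{(s)}$. The truncated SVD is a best rank-$r$ approximation in every unitarily invariant norm, so truncation costs at most another factor of two. ∎

**Lemma C.3.** *Let $s$ be standard normal, $j_0\ge1$ an integer, and $\tau\ge1$. There are functions $\varphi_1,\varphi_2$ such that $\mathbb E\,\varphi_i(s)f(s)=\mathbb E\,sf(s)$ for every polynomial $f$ of degree at most $j_0$, and*

$$|\varphi_i|\le Ce^{\tau^2/2},\qquad\mathbb E|\varphi_1(s)-s|\le C/\tau^2,\qquad\mathbb E|\varphi_2(s)|\le C/\tau.$$

*Here $C$ depends only on $j_0$.*

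*Proof.* Let $\phi$ be the standard normal density. By equivalence of norms in finite dimension, the coefficients of $f(\tau\,\cdot)$ are bounded by $C\tau^{-1}\int_{-\tau}^\tau|f|$. Hence

$$|\mathbb E\,sf(s)|=|\mathbb Ef'(s)|\le C\tau^{-2}\int_{-\tau}^\tau|f|.$$

By the Hahn–Banach theorem, this functional is integration against some $\psi_2$ supported on $[-\tau,\tau]$ with $|\psi_2|\le C\tau^{-2}$. Take $\varphi_2=\psi_2/\phi$.

Similarly, $\mathbf 1(|s|>\tau)\le s^2/\tau^2$ gives $|\mathbb E\,sf(s)\mathbf 1(|s|>\tau)|\le C\tau^{-2}\int_{-1}^1|f|$. Represent this functional by $\psi_1$ supported on $[-1,1]$ with $|\psi_1|\le C\tau^{-2}$. Take $\varphi_1(s)=s\mathbf 1(|s|\le\tau)+\psi_1(s)/\phi(s)$. The three bounds follow from these formulas. ∎

**Lemma C.4.** *Let $M=N^4$, with $N$ large in terms of $\alpha$. Suppose that $|F_a|\le\mu$, $\mathbb E_0F_a=0$, and $|\mathbb E_0F_aF_{a'}|\le\mu^2/M$ for distinct $a,a'\in[M]$. Let $\mathcal D$ consist of $n\le N$ independent draws from $P_0$, where $n\mu^2\le N^{-\alpha/2}$. For any discrete $\Pi$ jointly distributed with $\mathcal D$, put $f_a=\mathbb E[\prod_{i\le n}(1+F_a(x_i,y_i))\mid\Pi]$. Then*

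$$\frac1M\sum_a\mathbb E(f_a-1)^2\le C\mu^2\big(I(\mathcal D;\Pi)+n/N\big).$$

*Proof.* In this proof, $\mathbb R^M$ carries the inner product $\langle v,v'\rangle=M^{-1}\sum_av_av'_a$ and the associated norm. Products and indicators act coordinatewise. Let $F^{(i)}=(F_a(x_i,y_i))_a$ and $\Lambda_i=\prod_{j\le i}(1+F^{(j)})$. Then

$$\Lambda_n-1=\sum_id_i+\sum_i\Lambda_{i-1}\mathbf 1(\Lambda_{i-1}>2)F^{(i)},\qquad d_i=\Lambda_{i-1}\mathbf 1(\Lambda_{i-1}\le2)F^{(i)}.$$

*The second sum.* Put $t=N^{\alpha/4}$. Hoeffding's lemma gives $\mathbb E\Lambda_{i,a}^t\le e^{t^2n\mu^2/2}\le2$. Therefore $\mathbb E\Lambda_{i,a}^2\mathbf 1(\Lambda_{i,a}>2)\le2^{3-t}\le1/N$. The summands are martingale differences, so the second sum has expected squared norm at most $\mu^2n/N$. Taking its conditional expectation given $\Pi$ does not increase this.

*The increments $d_i$.* The covariance matrix of $F^{(i)}$ has absolute row sums at most $2\mu^2$. Hence, for any $v$ determined by the first $i-1$ observations,

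$$\|d_i\|\le2\mu,\qquad\mathbb E[\langle v,d_i\rangle^2\mid\text{first }i-1\text{ observations}]\le8\mu^2\|v\|^2/M.\tag{C.1}$$

In particular, $\mathbb E|\langle d_i,d_j\rangle|\le6\mu^2/N^2$ for $i\ne j$.

For a fixed unit vector $v$, let $\mathcal J_v=\{i:|\langle v,d_i\rangle|>\mu/N\}$. By (C.1), each index belongs to $\mathcal J_v$ with conditional probability at most $8/N^2$. Thus $\mathbb Ee^{|\mathcal J_v|}\le e^{14n/N^2}$. Now let the unit vector $v$ depend on $\Pi$. The Donsker–Varadhan inequality, applied to the joint law of $(\mathcal D,\Pi)$ and the product of its marginals, gives

$$\mathbb E|\mathcal J_v|\le I(\mathcal D;\Pi)+14n/N^2.\tag{C.2}$$

*The first sum.* Choose $v$ in the direction of $\mathbb E[\sum_id_i\mid\Pi]$, or arbitrarily if that vector is zero. By conditional Jensen's inequality,

$$\begin{aligned}\mathbb E\Big\|\mathbb E\Big[\sum_id_i\,\Big|\,\Pi\Big]\Big\|^2&\le\mathbb E\Big\langle v,\sum_id_i\Big\rangle^2\le2\Big(\frac{n\mu}N\Big)^2+2\,\mathbb E\Big\|\sum_{i\in\mathcal J_v}d_i\Big\|^2\\&\le2\Big(\frac{n\mu}N\Big)^2+8\mu^2\,\mathbb E|\mathcal J_v|+2\sum_{i\ne j}\mathbb E|\langle d_i,d_j\rangle|.\end{aligned}$$

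The last term is at most $12\mu^2n^2/N^2$. Combining this with (C.2) proves the lemma. ∎

**Lemma C.5.** *If $R_0/\sigma\le N^{O(1)}$, then Theorem 4 remains valid, with different constants, when each transmitted number has $O(\log^2N)$ bits.*

*Proof.* Rescale so that $\sigma=1$, and fix a dyadic mesh $\iota\asymp N^{-C}$ with $C$ large. Each machine first rounds its data to this mesh. This changes $X$ and $E$ by at most $N^{-3}$ per entry. It preserves the inequalities defining $\mathcal G$ up to constants, and the analysis uses $(X,E)$ only through those inequalities.

The following quantities are also rounded.

- Weights are rounded down. This removes at most $JN\iota\le1$ further clean weight, so $3\varepsilon N$ becomes $4\varepsilon N$ in (B.1).
- The local contributions to $\hat D$ and $g$ are rounded, and the test on $g$ uses the threshold $4.5\Gamma$. The error in $\hat D$ is negligible compared with $\lambda\gtrsim N^{-1/2}$. Rejected grid points still have $g>4\Gamma$. The accepted one has $g\le5\Gamma$, which suffices because $5\omega\le\lambda$.
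- The factors of $B^+$ are rounded. This adds at most $1/N\le\zeta$ to (8).

Take $\lambda$ and the coefficient in (6) on the mesh as well. Rows of weight zero contribute nothing to the matrix products, and all other rows have polynomially bounded entries. After clearing powers of $N$, each remaining message is a product of $O(\log N)$ matrices whose entries are polynomially bounded multiples of a fixed power of $\iota$. It can therefore be sent exactly with $O(\log^2N)$ bits per entry. Outside $\mathcal G$, the protocol stops if it would exceed this budget. ∎
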